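# Collaborative PAC Learning by Double Sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

In collaborative PAC learning, $k\ge 2$ players with different distributions learn a common target function from a class of VC dimension $d$. Blum, Haghtalab, Procaccia, and Qiao proved that, for $k=O(d)$, serving all players costs only $O(\ln k)$ times the single-player sample bound, and $O(\ln^2 k)$ times if the players must share a classifier. We give one short proof of both theorems, for all $k\ge2$ and $d$, in the realizable setting in which they were stated. The only result it imports is the Sauer–Shelah lemma. It also recovers the later improvement from $O(\ln^2 k)$ to $O(\ln k)$ for a shared classifier. The idea is to actually draw the ghost sample of the classical double sampling argument, and to let each player's mistakes on it set that player's next sample size.

## 1 Introduction

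Suppose that several clinics want a diagnostic rule that is accurate on each of their patient populations. Pooling equal amounts of data gives a rule that works on average, but it may fail badly at one clinic. The learner should ask for more data where the problem is hard, and it does not know in advance where that is.

Blum, Haghtalab, Procaccia, and Qiao [2] showed that finding out is cheap. Their argument, like its later improvements, starts from the single-player PAC theorem and builds a second statistical analysis on top of it, which tests every player against an error threshold. Is this second layer needed? We show that it is not. The two estimates inside the usual proof of the single-player theorem are already enough for $k$ players.

### 1.1 Overview of Results

The main theorems of [2] concern the realizable setting, with error $\epsilon$ and failure probability $\delta$. When each player may receive a different classifier, their Theorem 3.1 gives the sample bound

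$$O\left(\frac{\ln k}{\epsilon}\left((d+k)\ln\frac1\epsilon+k\ln\frac k\delta\right)\right).\tag{1}$$

When all players must receive the same classifier, their Theorem 3.2 gives

$$O\left(\frac{\ln^2 k}{\epsilon}\left((d+k)\ln\frac1\epsilon+k\ln\frac 1\delta\right)\right).\tag{2}$$

Our Theorem 3.1 implies both. For $k\ge2$, it learns a single classifier from

$$O\left(\frac{\ln k}{\epsilon}\left(d\ln\frac2\epsilon+k\ln\frac k\delta\right)\right)\tag{3}$$

samples in the worst case, using the same consistency oracle. The bound (3) is known [4, 10], and our contribution is the proof. A short additional argument removes the leading factor $\ln k$ from the second term (Theorem 3.4). We do not revisit the lower bounds of [2] or its extension to the non-realizable setting.

### 1.2 Related Work

The simplest earlier proofs we know of for a shared classifier are those of Chen, Zhang, and Zhou [4] (algorithm BasicMW) and Nguyen and Zakynthinou [10] (algorithm R1). Both have five steps:

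1. The single-player PAC theorem gives a classifier that is accurate on a weighted mixture of the distributions.
2. Upper and lower Chernoff bounds show that a test separates players with small error from players with large error.
3. An averaging argument bounds the weight of the players who fail the test.
4. Doubling their weights ensures that each player has few bad rounds.
5. A voting lemma bounds the error of the majority in terms of the good rounds.

The recent algorithm of Haghtalab, Montasser, and Qiao [7] follows the same outline.

Our two lemmas are the two halves of the classical double sampling proof [3, 9, 13] of the theorem quoted in step 1. Beyond them, we need only a one-line induction and one chain of inequalities. There are no mixtures, no test of a player against a threshold, and no division of rounds into good and bad. The price is that we do not treat the learner as a black box. Chen et al. do, which lets them remove the factor $\ln(1/\epsilon)$ by using Hanneke's optimal learner [8].

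Several ideas are inherited. Voting over $O(\ln k)$ rounds comes from [2]. Comparing the growth of one weight with that of the total is the multiplicative weights argument, as in [4, 5, 10], and the convexity inequality we use is familiar from the analysis of Hedge [6]. In the agnostic setting, Awasthi, Haghtalab, and Zhao [1] update weights with unthresholded empirical errors, and Zhang et al. [14] let the weights govern how many training and evaluation samples each distribution supplies. What we add is an update rule under which the double sampling argument itself controls the total weight.

## 2 Model

Let $\mathcal F$ be a class of functions $\mathcal X\to\{0,1\}$ of VC dimension $d$. Each player $i\in[k]$, where $k\ge2$, has an unknown distribution $D_i$ over $\mathcal X$. The learner may adaptively request independent samples from any player. All samples are labeled by one unknown target $f^*\in\mathcal F$, and we write $\mathrm{err}_{D}(f)=\Pr_{x\sim D}[f(x)\ne f^*(x)]$. Given labeled samples, an oracle $\mathcal O_{\mathcal F}$ returns an arbitrary function in $\mathcal F$ consistent with them. We make the usual measurability assumptions.

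An algorithm *$(\epsilon,\delta)$-learns in the centralized setting* if, with probability at least $1-\delta$, it returns a function $f$, not necessarily in $\mathcal F$, with $\mathrm{err}_{D_i}(f)\le\epsilon$ for every $i$. The *personalized* setting allows a different function for each player, so a centralized algorithm is also a personalized one.

We write $\log$ for the base-2 logarithm. As usual, $\ln(1/\epsilon)$ in (1) and (2) is read as bounded below by a positive constant.

The Sauer–Shelah lemma [11, 12] states that $\mathcal F$ induces at most $\sum_{j\le d}\binom mj$ labelings of any $m$ points. For every $\lambda\in(0,1]$, this number is at most

$$\lambda^{-d}\sum_{j=0}^m\binom mj\lambda^j\le\lambda^{-d}e^{\lambda m}.\tag{4}$$

## 3 Sample Complexity Upper Bounds

Our algorithm gives each player a *quota*, which is the number of pairs of samples that the player supplies in a round. The first members of the pairs are pooled to train a classifier, and its mistakes are counted on the second members. Each quota is then halved and replenished according to the player's mistakes.

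There are few mistakes in total, so the sum of the quotas stays bounded. On the other hand, if the final majority vote is inaccurate for a player, then that player's quota doubles in an average round. This cannot go on for much more than $\log k$ rounds.

The parameters are

$$q=\left\lceil\frac{15}\epsilon\right\rceil,\qquad t=\lceil\log(6k)\rceil,\qquad \ell=\left\lceil\frac{2d}k\log(40q)+\log\frac{2kt}\delta\right\rceil .$$

> **Algorithm 1: Learning with Quotas**
>
> Set $n_i^{(1)}\leftarrow q\ell$ for every $i\in[k]$. For $r=1,\dots,t$:
>
> 1. Draw $n_i^{(r)}$ pairs of fresh independent samples from each $D_i$.
> 2. Let $f^{(r)}$ be the output of $\mathcal O_{\mathcal F}$ on the first members of all the pairs.
> 3. Let $M_i^{(r)}$ be the number of mistakes of $f^{(r)}$ on the second members of player $i$'s pairs. Abort if $\sum_i M_i^{(r)}>k\ell$.
> 4. Set $n_i^{(r+1)}\leftarrow\lceil n_i^{(r)}/2\rceil+q\,(M_i^{(r)}+\ell)$ for every $i\in[k]$.
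>
> Return the pointwise majority of $f^{(1)},\dots,f^{(t)}$, breaking ties arbitrarily.

**Theorem 3.1.** *For any $k\ge2$ and $\epsilon,\delta\in(0,1)$, Algorithm 1 $(\epsilon,\delta)$-learns in the realizable centralized setting. On every run, the number of samples it draws is*

$$O\left(\frac{\ln k}{\epsilon}\left(d\ln\frac2\epsilon+k\ln\frac k\delta\right)\right).$$

This bound is within (1). It is also within (2), because $\ln k\cdot k\ln(k/\delta)=k\ln^2k+k\ln k\ln(1/\delta)$.

Let $N=5qk\ell$. All quotas that the algorithm computes satisfy

$$\sum_{i=1}^k n_i^{(r)}\le N.\tag{5}$$

Indeed, the sum starts at $qk\ell$, and if it is at most $N$ before an update, it is at most $(N+k)/2+2qk\ell\le N$ afterwards.

Our first lemma says that the total number of mistakes is rarely large.

**Lemma 3.2.** *Given any history of the earlier rounds, a round aborts with probability at most $(40q)^d\,2^{-k\ell/2}$.*

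*Proof.* The members of a pair are independent and identically distributed. We may therefore draw the pairs and then toss an independent fair coin for each to decide which member comes first. Fix the pairs.

The round aborts only if some $f\in\mathcal F$ errs in more than $k\ell$ pairs and yet on no first member. For a fixed $f$ this has probability at most $2^{-k\ell}$, since a pair in which $f$ errs puts a mistake first with probability at least $1/2$. Only the labels that $f$ gives to the at most $2N$ sampled points matter. By (4) with $\lambda=1/(40q)$, there are at most $(40q)^de^{k\ell/4}\le(40q)^d2^{k\ell/2}$ such labelings. A union bound over them proves the lemma. ∎

Our second lemma, a standard lower tail bound, says that a player rarely sees far fewer mistakes than expected.

**Lemma 3.3.** *If $M$ is binomial with parameters $n$ and $p$, then $\mathbb E[2^{np/2-M}]\le1$ and $\Pr[M+\ell<np/2]\le2^{-\ell}$.*

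*Proof.* We have $\mathbb E[2^{-M}]=(1-p/2)^n\le e^{-np/2}\le 2^{-np/2}$. The second claim follows by Markov's inequality. ∎

*Proof of Theorem 3.1.* Write $p_i^{(r)}=\mathrm{err}_{D_i}(f^{(r)})$. Given the earlier rounds and $f^{(r)}$, the count $M_i^{(r)}$ is binomial with parameters $n_i^{(r)}$ and $p_i^{(r)}$. Since $k\ge2$, our choice of $\ell$ makes the probability bounds in both lemmas at most $\delta/(2kt)$. Take a union bound over the $k+1$ failure events of each round. With probability at least $1-\delta$, no round aborts and, by step 4,

$$n_i^{(r+1)}\ge n_i^{(r)}\cdot\frac{1+q\,p_i^{(r)}}2\qquad\text{for all } i\in[k],\ r\in[t].\tag{6}$$

Assume that this happens.

Let $E$ be the set of points on which the majority errs, and suppose that $D_i(E)>\epsilon$ for some $i$. Define

$$a_r=\Pr_{x\sim D_i}\left[f^{(r)}(x)\ne f^*(x)\mid x\in E\right].$$

Then $p_i^{(r)}\ge\epsilon a_r$. Moreover, $\sum_r a_r\ge t/2$, because at least half of the classifiers err at each point of $E$. By convexity, $1+15a\ge16^a$ for $a\in[0,1]$, so

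$$\prod_{r=1}^t\frac{1+q\,p_i^{(r)}}2\ \ge\ \prod_{r=1}^t\frac{1+15a_r}2\ \ge\ \frac{16^{t/2}}{2^t}\ =\ 2^t.\tag{7}$$

Together, (6) and (7) give $n_i^{(t+1)}\ge2^tq\ell\ge6qk\ell>N$, contradicting (5). Hence the majority has error at most $\epsilon$ for every player.

Finally, (5) shows that the algorithm draws at most $2Nt=10\,q\,t\,k\ell$ samples. Here $q=O(1/\epsilon)$, $t=O(\ln k)$, and $k\ell=O(d\ln(2/\epsilon)+k\ln(k/\delta))$. ∎

The proof asks for (6) in every round, but uses only the product of these inequalities. Bounding the product directly gives a sharper result, which we prove in Appendix A.

**Theorem 3.4.** *For any $k\ge2$ and $\epsilon,\delta\in(0,1)$, there are values of $t$ and $\ell$ for which Algorithm 1 $(\epsilon,\delta)$-learns in the realizable centralized setting, and the number of samples it draws on every run is*

$$O\left(\frac1\epsilon\left(d\ln k\,\ln\frac2\epsilon+k\ln\frac k\delta\right)\right).$$

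The second term matches the lower bound $\Omega((k/\epsilon)\ln(k/\delta))$ of [2, Theorem 4.1], which holds for a class with $d=\Theta(k)$ and $\epsilon,\delta\in(0,0.1)$. The refined algorithms of [4, 10] also achieve this term, but they multiply $d$ by $\ln(k/\delta)$ where we have $\ln k$.

## References

[1] P. Awasthi, N. Haghtalab, and E. Zhao. Open problem: The sample complexity of multi-distribution learning for VC classes. In *COLT*, 2023. arXiv:2307.12135.

[2] A. Blum, N. Haghtalab, A. D. Procaccia, and M. Qiao. Collaborative PAC learning. In *NIPS*, 2017.

[3] A. Blumer, A. Ehrenfeucht, D. Haussler, and M. K. Warmuth. Learnability and the Vapnik–Chervonenkis dimension. *Journal of the ACM*, 36(4), 1989.

[4] J. Chen, Q. Zhang, and Y. Zhou. Tight bounds for collaborative PAC learning via multiplicative weights. In *NeurIPS*, 2018. arXiv:1805.09217.

[5] K. L. Clarkson. Las Vegas algorithms for linear and integer programming when the dimension is small. *Journal of the ACM*, 42(2), 1995.

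[6] Y. Freund and R. E. Schapire. A decision-theoretic generalization of on-line learning and an application to boosting. *Journal of Computer and System Sciences*, 55(1), 1997.

[7] N. Haghtalab, O. Montasser, and M. Qiao. Sample-adaptivity tradeoff in on-demand sampling. arXiv:2511.15507, 2025.

[8] S. Hanneke. The optimal sample complexity of PAC learning. *Journal of Machine Learning Research*, 17(38), 2016.

[9] D. Haussler and E. Welzl. ε-nets and simplex range queries. *Discrete & Computational Geometry*, 2, 1987.

[10] H. L. Nguyen and L. Zakynthinou. Improved algorithms for collaborative PAC learning. In *NeurIPS*, 2018. arXiv:1805.08356.

[11] N. Sauer. On the density of families of sets. *Journal of Combinatorial Theory, Series A*, 13(1), 1972.

[12] S. Shelah. A combinatorial problem; stability and order for models and theories in infinitary languages. *Pacific Journal of Mathematics*, 41(1), 1972.

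[13] V. N. Vapnik and A. Ya. Chervonenkis. On the uniform convergence of relative frequencies of events to their probabilities. *Theory of Probability and Its Applications*, 16(2), 1971.

[14] Z. Zhang, W. Zhan, Y. Chen, S. S. Du, and J. D. Lee. Optimal multi-distribution learning. In *COLT*, 2024. arXiv:2312.05134.

## A Proof of Theorem 3.4

As in [1, 4, 10], we control a player's estimation errors over all rounds together. Keep $q$ as before and set

$$t=2\lceil\log(6k)\rceil,\qquad \ell=\left\lceil\frac2k\left(d\log(40q)+\log\frac{2t}\delta\right)+4+\frac4t\log\frac{2k}\delta\right\rceil .$$

The proofs of (5), (7), and the two lemmas hold for all positive integers $t$ and $\ell$. By Lemma 3.2, the algorithm aborts with probability at most $\delta/2$.

Fix a player $i$. Define the player's shortfall in round $r$ by

$$Y_r=\max\left\{0,\ n_i^{(r)}p_i^{(r)}/2-M_i^{(r)}\right\},$$

with $Y_r=0$ if the round is not reached. By Lemma 3.3, the expectation of $2^{Y_r}$ given the earlier rounds is at most $2$. Thus $\mathbb E[2^{\sum_rY_r}]\le2^t$, and Markov's inequality shows that

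$$\sum_{r=1}^tY_r\le t+\log\frac{2k}\delta\le\frac{\ell t}4$$

except with probability $\delta/(2k)$. So, with probability at least $1-\delta$, no round aborts and this inequality holds for every player. Assume that this happens.

Since $(1+Y_r/\ell)(M_i^{(r)}+\ell)\ge M_i^{(r)}+Y_r\ge n_i^{(r)}p_i^{(r)}/2$, step 4 gives

$$e^{Y_r/\ell}\,n_i^{(r+1)}\ \ge\ \left(1+\frac{Y_r}\ell\right)n_i^{(r+1)}\ \ge\ n_i^{(r)}\cdot\frac{1+q\,p_i^{(r)}}2 .$$

If the majority had error greater than $\epsilon$ on $D_i$, then multiplying over the rounds and applying (7) would give

$$n_i^{(t+1)}\ge e^{-t/4}\,2^t\,q\ell\ge2^{t/2}q\ell\ge6qk\ell,$$

contradicting (5).

The number of samples is at most

$$10qtk\ell=O\left(q\left(td\log(40q)+t\log\frac{2t}\delta+kt+k\log\frac{2k}\delta\right)\right).$$

Since $t=O(\ln k)$, each of the last three terms in the inner parentheses is $O(k\ln(k/\delta))$, and the stated bound follows. ∎
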